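\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eqd}{\overset{\mathrm{d}}{=}}
\begin{document}

\title{When third order reversibility is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X(t),t\in\ZZ\}$ be a non-Gaussian linear time series. We find the filters for which reversibility can be decided from marginal distributions of bounded dimension: 1) if the filter is not skew-symmetric, then third order reversibility implies reversibility, whatever the noise; 2) for every skew-symmetric filter and every $k$, some noise makes the series reversible in $k$th order but not reversible. The first statement holds because the three dimensional distributions determine the filter up to scale and shift. Nothing is assumed about skewness or the spectrum, and the variance may be infinite. We also describe what these distributions reveal about the noise.
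\end{abstract}

\section{Introduction}

Reversibility concerns all finite dimensional distributions, but its usual tests look at two or three time points, see \cite{RR,HR,Goto}. Igl\'oi and Terdik \cite[Corollary 1]{IT} proved that three points are enough for a linear time series with finite third moment, nonzero skewness and a.e.\ positive spectrum. In their proof the number three is the order of a nonvanishing cumulant. The corresponding argument with a polyspectrum of order $m$ involves $m$ points, and it is unavailable when higher moments do not exist. So how many points are needed in general? We show that either three suffice or no bounded number does, and that the filter alone decides between these cases, see Theorem \ref{th_order}. In particular, the three hypotheses of \cite{IT} can be replaced by the single one that the marginal distribution is not symmetric, see Corollary \ref{co_asym}.

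Behind this stands an identification result, Theorem \ref{th_filter}: the three dimensional distributions of a non-Gaussian linear time series determine its filter. They need not determine the noise, and Theorem \ref{th_noise} gives what can be recovered of it.

The reversibility and the uniqueness of linear representations were studied in \cite{Weiss,Findley,HLP,BD}. The closest general results are due to Cheng, who assumes finite variance and an a.e.\ positive spectrum. Then the representation is unique \cite{Cheng1}, and a non-Gaussian series is reversible exactly when its filter is symmetric, or its filter is skew-symmetric and its noise is symmetric \cite{Cheng2}. For vector series see \cite{CHT}. These results start from the law of the whole series. Identification from a single polyspectrum, as in \cite{LR}, needs a nonzero higher cumulant and a nonvanishing transfer function. The gain from using triples instead of pairs was recently computed for a diffusion model in \cite{Costa}.

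We fix the terminology. A time series is \emph{linear}, with \emph{filter} $c$ and \emph{noise} $Z$, if
\[
X(t)=\sum_{j\in\ZZ}c(j)Z(t-j),
\]
where $c$ is real and not identically zero, the $Z(t)$ are i.i.d., and for some \emph{exponent} $a\in(0,2]$
\begin{equation}\label{exponent}
\sum_j|c(j)|^a<\infty,\qquad \E|Z(0)|^a<\infty,\qquad \E Z(0)=0\ \text{ if }a>1 .
\end{equation}
The series then converges a.s.\ and in $L^a$. The class considered in \cite{IT} is the case $a=2$. We do not treat convergent series that satisfy (\ref{exponent}) for no $a$. Constants count as Gaussian. By Cram\'er's decomposition theorem, $X(0)$ is Gaussian only if the noise is. The \emph{transfer function} is the $L^2$ function $\varphi(\omega)=\sum_jc(j)e^{-ij\omega}$.

A stationary series is \emph{reversible in $k$th order} \cite{IT} if
\[
(X(t_1),\dots,X(t_k))\eqd(X(-t_1),\dots,X(-t_k))
\]
for all $t_1,\dots,t_k$, and \emph{reversible} if this holds for every $k$. A filter is \emph{symmetric} if $c(n-j)=c(j)$, and \emph{skew-symmetric} if $c(n-j)=-c(j)$, for some $n$ and all $j$.

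The main step of the proofs is to regard the graph of the filter as a subset of the group $\ZZ\times\RR^\times$, and to recover this subset from a weighted triple correlation, see Lemma \ref{le_graph}. Section \ref{s_three} introduces that correlation, Section \ref{s_main} contains the results and examples, and Section \ref{s_proofs} the proofs.

\section{The three dimensional distributions of a linear time series}\label{s_three}

For a finitely supported $u:\ZZ\to\RR$ put
\[
c_u(j)=\sum_tu(t)c(j+t).
\]
We call $u$ \emph{$k$-sparse} if it has at most $k$ nonzero entries. The Fourier transform of $c_u$ is $\varphi$ times a trigonometric polynomial, so
\begin{equation}\label{injective}
u\neq0\quad\Longrightarrow\quad c_u\neq0 .
\end{equation}
If $f$ is the characteristic function of the noise, then
\begin{equation}\label{chf}
\E\exp\Big(i\sum_tu(t)X(t)\Big)=\prod_jf(c_u(j)).
\end{equation}
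Thus the $k$ dimensional distributions correspond to the values of this product at $k$-sparse $u$.

The series $X(-t)$ is linear, with filter $c(-j)$ and the same noise distribution. Hence a symmetric filter always gives a reversible series, while
\begin{equation}\label{skew}
\{X(-t),t\in\ZZ\}\eqd\{-X(t),t\in\ZZ\}\qquad\text{if $c$ is skew-symmetric.}
\end{equation}
In the latter case, reversibility in $k$th order means that (\ref{chf}) is real for all $k$-sparse $u$.

When some moment is infinite, the following object takes the place of the cumulants.

\begin{definition}
Let $p>0$ and $0\ne c\in\ell^p$. For $s,t\in\ZZ$ and nonzero reals $x,y$ put
\[
N_{c,p}(s,x;t,y)=\frac{\sum_j|c(j)|^p\,\mathbf 1\{c(j+s)=xc(j),\ c(j+t)=yc(j)\}}{\sum_j|c(j)|^p}.
\]
We call $N_{c,p}$ the weighted triple correlation of the graph of $c$.
\end{definition}

From now on $Y$ denotes a second linear time series, with filter $d$ and noise $W$. Its exponent may differ from that of $X$.

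\begin{lemma}\label{le_tail}
Let $X$ and $Y$ have symmetric noises and the same three dimensional distributions. If $p=\sup\{q:\E|X(0)|^q<\infty\}$ is finite, then $c,d\in\ell^p$ and $N_{c,p}=N_{d,p}$.
\end{lemma}

For regularly varying noise, the weights $|c(j)|^p$ are familiar from the extreme value theory of moving averages \cite{DR}. The lemma requires no regularity of the tails.

\section{The order of reversibility, the filter and the noise}\label{s_main}

\begin{theorem}\label{th_order}
\emph{1)} If a non-Gaussian linear time series is reversible in third order, then its filter is symmetric or skew-symmetric. Hence it is reversible unless its filter is skew-symmetric.

\emph{2)} Let $0\neq c\in\ell^2$ be any skew-symmetric filter, and let $k\geq2$. There is a centred noise, with a density and with all moments finite, for which the linear time series with filter $c$ is reversible in $k$th order but is not reversible.
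\end{theorem}

\begin{corollary}\label{co_asym}
Let $X$ be linear and reversible in third order. If the distribution of $X(0)$ is not symmetric about zero, or if that of the noise is, then $X$ is reversible. If $X$ is non-Gaussian and causal, i.e.\ $c(j)=0$ for $j<0$, then its filter has finite support.
\end{corollary}

Finite filters do have to be excepted in statements about causality, including \cite[Theorem 2]{IT}, as $Z(t)+Z(t-1)$ shows.

The first part of Theorem \ref{th_order} is a case of the following theorem.

\begin{theorem}\label{th_filter}
If two non-Gaussian linear time series $X$ and $Y$ have the same three dimensional distributions, then there are $\lambda\neq0$ and $n\in\ZZ$ such that $d(j)=\lambda c(j+n)$ for all $j$.
\end{theorem}

After rescaling and shifting $W$ we may therefore take $d=c$, and ask about the noise.

\begin{theorem}\label{th_noise}
Let $X$ and $Y$ be linear with exponents greater than one, the same filter, and the same two dimensional distributions. Let $f$ and $g$ be the characteristic functions of their noises. Then
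\[
g(x)=f(x)e^{iP(x)}
\]
on the largest interval around zero on which $f\neq0$, where $P$ is a real polynomial containing only odd powers $x^m$ with $m\geq3$. Moreover $P=0$, unless $\varphi$ vanishes a.e.\ in a neighbourhood of zero.
\end{theorem}

\begin{corollary}\label{co_law}
Let $X$ be non-Gaussian and linear with exponent greater than one, and suppose that $\varphi$ does not vanish a.e.\ in any neighbourhood of zero. Suppose also that the noise has a characteristic function without zeros, or is determined by its moments. Then the three dimensional distributions determine the law of $X$ among linear time series with exponent greater than one. In particular, if $X$ is reversible in third order, then it is reversible.
\end{corollary}

We give three examples. The first shows that three cannot be replaced by two in Theorems \ref{th_order} and \ref{th_filter}. The second shows that all orders of reversibility are different, already for one filter. The third shows that the polynomial $P$ can occur, and that the criterion of \cite{Cheng2} fails without an assumption on the spectrum.

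\begin{example}\label{ex_pair}
For every non-Gaussian noise satisfying (\ref{exponent}), the series $Z(t)+Z(t-1)+Z(t-3)$ is reversible in second order but not in third order.
\end{example}

\begin{example}\label{ex_ma}
For every $k\geq2$ there is a centred noise with all moments finite for which $Z(t)-Z(t-1)$ is reversible in order $k$ but not in order $k+1$.
\end{example}

\begin{example}\label{ex_gap}
There is a reversible linear time series with finite third absolute moment whose filter is skew-symmetric and whose noise has nonzero skewness.
\end{example}

\section{Proofs and auxiliary lemmas}\label{s_proofs}

The proof of Lemma \ref{le_tail} tests the distributions against truncations of a barely infinite moment. A similar device is used for convolution tails in \cite{FK}. We need the Hoffmann-J\o rgensen inequality \cite[Proposition 6.7]{LT}: a finite sum $T$ of independent symmetric random vectors $\xi_j$ satisfies
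\[
\Prob(|T|>3x)\leq4\Prob(|T|>x)^2+\sum_j\Prob(|\xi_j|>x),\qquad x>0 .
\]
By passing to the limit, this holds for a.s.\ convergent series too, for all but countably many $x$. Let $\psi$ be continuous and increasing with $\psi(0)=0$, and integrate against $d\psi(x)$. The square is the tail of $\min(|T|,|T'|)$, where $T'$ is an independent copy of $T$. A minimum is at most the geometric mean, so
\begin{equation}\label{HJ}
\E\psi(|T|/3)\leq4\big(\E\psi(|T|)^{1/2}\big)^2+\sum_j\E\psi(|\xi_j|).
\end{equation}

\begin{proof}[Proof of Lemma \ref{le_tail}]
Fix $s,t$ and put
\[
v_j=(c(j),c(j+s),c(j+t)),\qquad \xi_j=v_jZ(-j),
\]
so that $V=\sum_j\xi_j=(X(0),X(s),X(t))$. Let $T$ be the sum of any subfamily of the $\xi_j$. We have $\E|T|^a<\infty$, and repeated use of (\ref{HJ}) with powers $\psi$ shows that $\E|T|^q<\infty$ whenever $\E|Z(0)|^q<\infty$. Conversely, $X(0)$ has a nonzero multiple of some $Z(j)$ as an independent summand. Hence $Z(0)$, $X(0)\eqd Y(0)$ and $W(0)$ have finite moments of the same orders. If $a$ now denotes the larger of the two exponents, then (\ref{exponent}) holds for both series, and $a\leq p$. Rescale so that $\sum|c(j)|^p=\sum|d(j)|^p=1$.

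Choose $\alpha_n\to p$ with $a\leq\alpha_n\leq p$ and $\E|Z(0)|^{\alpha_n}<\infty$. Put $\beta_n=p+p/(2n)$ and
\[
\psi_n(x)=x^{\alpha_n}\min(x,R_n)^{\beta_n-\alpha_n}.
\]
The moments of order $\beta_n$ are infinite. We can thus take $R_n$ so large that the finite numbers $m_n=\E\psi_n(|Z(0)|)$ and $m_n'=\E\psi_n(|W(0)|)$ tend to infinity. For $x,\lambda>0$,
\begin{equation}\label{scaling}
\frac{\psi_n(\lambda x)}{\psi_n(x)}\ \text{ lies between }\lambda^{\alpha_n}\text{ and }\lambda^{\beta_n},\qquad
\psi_n(x)^{1/2}\leq1+x^{3p/4}.
\end{equation}

Let $\chi$ be an even continuous function on the unit sphere of $\RR^3$. Extend it by $\chi(x)=\chi(x/|x|)$ and $\chi(0)=0$, and put $F_n(x)=\chi(x)\psi_n(|x|)$. We claim that
\begin{equation}\label{limit}
\lim_{n\to\infty}\frac{\E F_n(V)}{m_n}=\sum_j\chi(v_j)|v_j|^p .
\end{equation}
For every $\varepsilon>0$ there is a $C_\varepsilon$, independent of $n$, such that the following inequality of Brezis--Lieb type \cite{BL} holds:
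\begin{equation}\label{BL}
|F_n(x+y)-F_n(x)|\leq\varepsilon\psi_n(|x|)+C_\varepsilon\psi_n(|y|).
\end{equation}
Indeed, by (\ref{scaling}) and the uniform continuity of $\chi$ on the sphere, the first term suffices when $|y|\leq\eta|x|$ with $\eta=\eta(\varepsilon)$ small. Otherwise $|x|$ and $|x+y|$ are at most $(1+1/\eta)|y|$, and the second term suffices.

Let $V_K=\sum_{|j|\leq K}\xi_j$. Apply (\ref{BL}) with $x$ the longest summand and $y$ the sum of the others. With all indices in $[-K,K]$, we get
\[
\Big|F_n(V_K)-\sum_jF_n(\xi_j)\Big|\leq\varepsilon\sum_j\psi_n(|\xi_j|)+C_{\varepsilon,K}\sum_{j\neq l}\psi_n(\min(|\xi_j|,|\xi_l|)).
\]
By independence and the second part of (\ref{scaling}), the expectation of the last sum is bounded in $n$. By the first part, and since $\chi$ is even,
\[
\E\psi_n(|\xi_j|)/m_n\to|v_j|^p,\qquad \E F_n(\xi_j)/m_n\to\chi(v_j)|v_j|^p .
\]
As $\varepsilon$ is arbitrary, $\E F_n(V_K)/m_n\to\sum_{|j|\leq K}\chi(v_j)|v_j|^p$.

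Take $K$ so large that $|v_j|\leq1$ for $|j|>K$. For these $j$ we have $\E\psi_n(|\xi_j|)\leq|v_j|^am_n$. Apply (\ref{HJ}) to $T=V-V_K$ and $\psi=\psi_n$. The squared term is bounded in $n$, so
\[
\limsup_n\frac{\E\psi_n(|V-V_K|)}{m_n}\leq3^p\sum_{|j|>K}|v_j|^a .
\]
Now (\ref{BL}), together with the result for $V_K$ and $\chi=1$, yields
\[
\limsup_n\frac{|\E F_n(V)-\E F_n(V_K)|}{m_n}\leq\varepsilon\sum_j|v_j|^p+3^pC_\varepsilon\sum_{|j|>K}|v_j|^a .
\]
Letting $K\to\infty$ and then $\varepsilon\to0$ proves (\ref{limit}).

The same formula holds for $Y$, with $m_n'$ in place of $m_n$ and with the same numerator. The case $s=t=0$, $\chi=1$ gives $m_n/m_n'\to1$. Therefore the measure on the projective plane that puts mass $|v_j|^p$ at the direction of each nonzero $v_j$ is the same for $c$ and for $d$. Its mass at the direction of $(1,x,y)$ is $(1+x^2+y^2)^{p/2}N_{c,p}(s,x;t,y)$.
\end{proof}

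Let $G=\ZZ\times\RR^\times$ be the discrete abelian group with product $(j,x)(l,y)=(j+l,xy)$ and unit $e=(0,1)$. The graph of the filter is
\[
\Gamma=\{(j,c(j)):c(j)\neq0\}\subset G .
\]
For a function $b$ on $G$, write $b_g(\gamma)=b(\gamma g)$ for its translates. The translates of $c$ need not span $\ell^2(\ZZ)$. The next lemma shows that this difficulty disappears on $G$, which is why we need no hypothesis on the spectrum. Its proof uses the projection argument of Helson and Lowdenslager \cite{HL}.

\begin{lemma}\label{le_dense}
Let $\zeta\in\mathbb C$, $\operatorname{Re}\zeta>0$ and $0\neq c\in\ell^{\operatorname{Re}\zeta}$. The translates of
\[
b(j,x)=|x|^{\zeta/2}\,\mathbf 1_\Gamma(j,x)
\]
span a dense subspace of $\ell^2(G)$.
\end{lemma}

\begin{proof}
By Plancherel's theorem it is enough to show that $\widehat b\neq0$ a.e.\ on the dual group. We have $G=G_0\times\{\pm1\}$, where $G_0=\ZZ\times(0,\infty)$. The dual of $G$ consists of two copies of the dual of $G_0$, and on these $\widehat b$ is the transform of $b(j,x)+b(j,-x)$ and of $b(j,x)-b(j,-x)$, respectively. Let $\beta$ be either of these two functions on $G_0$. At most one of its two terms is nonzero, so its support is $\{(j,|c(j)|):c(j)\neq0\}$.

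Order $G_0$ by the second coordinate, breaking ties by the first. This total order is translation invariant. Since $c(j)\to0$, the support of $\beta$ has a largest element $\gamma_0$. Let $\mathcal N$ be the closed span of the $\beta_g$ with $g>e$. All its elements vanish at $\gamma_0$, so the component $q$ of $\beta$ orthogonal to $\mathcal N$ is nonzero. For $g>e$ we have $q_g\in\mathcal N$, whence $q_g\perp q$, and by translation $q_{g^{-1}}\perp q$. Thus $|\widehat q\,|^2$ is a.e.\ a positive constant. But $q$ lies in the closed span of the translates of $\beta$, so $\widehat q=0$ a.e.\ on the zero set of $\widehat\beta$. That set is therefore null.
\end{proof}

Ordinary triple correlations do not in general determine a function up to translation, see \cite{JK}. For graphs of filters the weighted ones do.

\begin{lemma}\label{le_graph}
If $c,d\in\ell^p$ are nonzero and $N_{c,p}=N_{d,p}$, then $d(j)=\lambda c(j+n)$ for some $\lambda\neq0$, some $n$ and all $j$.
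\end{lemma}

\begin{proof}
Normalize so that $\sum|c(j)|^p=\sum|d(j)|^p=1$. Let $b$ be as in Lemma \ref{le_dense} with $\zeta=p$, and let $\Gamma'$ and $b'$ be the corresponding objects for $d$. For $g=(s,x)$ and $h=(t,y)$,
\begin{equation}\label{gram}
\langle\mathbf 1_\Gamma b_g,b_h\rangle=|xy|^{p/2}N_{c,p}(s,x;t,y)=\langle\mathbf 1_{\Gamma'}b'_g,b'_h\rangle .
\end{equation}
Taking $h=e$ gives $\langle b_g,b\rangle=\langle b'_g,b'\rangle$, so the two families of translates have the same Gram matrix. By Lemma \ref{le_dense}, the map $b_g\mapsto b_g'$ extends to a unitary operator $U$ on $\ell^2(G)$, which commutes with translations. Hence $U\delta_g=\sum_hr(h)\delta_{gh}$, where $\sum_h|r(h)|^2=1$. By density, (\ref{gram}) extends to $\langle\mathbf 1_\Gamma q,q\rangle=\langle\mathbf 1_{\Gamma'}Uq,Uq\rangle$ for all $q\in\ell^2(G)$. For $q=\delta_g$ this reads
\[
\mathbf 1_\Gamma(g)=\sum_h|r(h)|^2\,\mathbf 1_{\Gamma'}(gh).
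\]
An average of zeros and ones equals zero or one only if all terms of positive weight agree. So for any $h$ with $r(h)\neq0$ we have $\Gamma'=\Gamma h$, which is the assertion.
\end{proof}

When all moments exist we let the order of the cumulants tend to infinity, as Marcinkiewicz \cite{Marc} did for a single linear form. The choice of the lag below is modelled on the endpoint formula of Giannakis \cite{Gian} for finite moving averages.

\medskip
\begin{proof}[Proof of Theorem \ref{th_filter}]
Subtract from each series an independent copy. This preserves the filters, the equality of the three dimensional distributions and, by Cram\'er's theorem, non-Gaussianity. So we may assume that the noises are symmetric. If some moment of $X(0)$ is infinite, Lemmas \ref{le_tail} and \ref{le_graph} finish the proof.

Otherwise both noises have all moments. Denote their cumulants by $\kappa_m$ and $\kappa_m'$. Infinitely many $\kappa_m$ are nonzero. For if not, the moment generating function of $Z(0)$ would be entire and of the form $e^Q$ with a polynomial $Q$, and by the theorem of Marcinkiewicz \cite{Marc} this happens only for Gaussian laws. Below, $m$ runs through the indices with $\kappa_m\neq0$, all of which are even.

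Rescale and shift the filters so that $\max|c|=\max|d|=1$, the finite sets
\[
A=\{j:|c(j)|=1\},\qquad B=\{j:|d(j)|=1\}
\]
both have least element $0$, and $c(0)=d(0)=1$. The moving averages converge in every $L^q$. Equality of the joint cumulants therefore gives, for $l+r+1=m$,
\begin{equation}\label{cum}
\kappa_m\sum_jc(j)^lc(j+s)^rc(j+t)=\kappa_m'\sum_jd(j)^ld(j+s)^rd(j+t).
\end{equation}
The case $s=t=0$ shows that $\kappa_m'/\kappa_m\to|A|/|B|$. Exchanging the two series if necessary, assume that $\max A\geq\max B$, and put $s=\max A$. Let $l,r\to\infty$, with $r$ even. The terms of the two sums are dominated by $c(j)^2$ and $d(j)^2$. Only the indices with $j,j+s\in A$, respectively $j,j+s\in B$, contribute to the limit, and this forces $j=0$. Thus
\[
c(t)=\frac{|A|}{|B|}\,\mathbf 1_B(s)\,d(t),\qquad t\in\ZZ .
\]
Putting $t=0$ shows that the constant factor is one.
\end{proof}

We turn to skew-symmetric filters. The next lemma provides a sequence in the closure of the $c_u$ whose values cannot be imitated with a sparse $u$.

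\begin{lemma}\label{le_generic}
Let $0\neq c\in\ell^2$ be skew-symmetric, and let $\mathcal H$ be the closure of the set of all $c_u$ in the real space $\ell^2$. There is a $w\in\mathcal H$ with $w(0)=1$ and $\rho=\max_{j\neq0}|w(j)|<1$ that has the following property. Put
\[
S=\{0\}\cup\{\pm w(j):j\in\ZZ\},\qquad \sigma(x)=\sgn(x)\,\mathbf 1\{|x|>(1+\rho)/2\}.
\]
For every $k$ there is a $\delta>0$ such that, if $u$ is $k$-sparse and $\operatorname{dist}(c_u(j),S)<\delta$ for all $j$, then
\begin{equation}\label{balance}
\sum_j\sigma(c_u(j))=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbb K\subset\RR$ be the countable field generated by the values of $c$. For a nonzero finitely supported $q:\ZZ\to\mathbb K$, the functional $w\mapsto\sum_jq(j)w(j)$ takes the value $c_q(t)$ at $c(\cdot+t)$. By (\ref{injective}) it does not vanish identically on $\mathcal H$. By Baire's theorem, some $w\in\mathcal H$ avoids the kernels of all these functionals. Its coordinates are linearly independent over $\mathbb K$, and in particular their moduli are distinct. A shift and a rescaling give $w(0)=1>\rho$.

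We first prove (\ref{balance}) for any finitely supported $u\neq0$ such that all values of $c_u$ belong to $S$. These values lie in the $\mathbb K$-linear span of the finitely many numbers $u(t)$, so only finitely many elements of $S$ occur among them. Since $c_u(j)\to0$, the sequence $c_u$ has finite support. Hence $\varphi$ is a.e.\ a quotient of two trigonometric polynomials. Being square integrable, this quotient has no real pole, so $c\in\ell^1$. Skew-symmetry gives $\sum_jc(j)=0$, and thus $\sum_jc_u(j)=0$. This is a linear relation with integer coefficients among the $w(j)$. The coefficient of $w(0)$ in it must vanish, and that is (\ref{balance}).

Now suppose that no $\delta$ works for some $k$. Then there are $k$-sparse $u_n$ violating (\ref{balance}) with $\sup_j\operatorname{dist}(c_{u_n}(j),S)\to0$. Pass to a subsequence along which the supports have the same size, and each gap between consecutive support points is either constant or tends to infinity. Grouping the points with constant gaps, we can write
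\begin{equation}\label{clusters}
c_{u_n}(j)=\sum_{l=1}^rc_{u_{n,l}}(j+T_{n,l}),
\end{equation}
where the $u_{n,l}$ are the translated pieces of $u_n$, all supported in a fixed finite set, and $|T_{n,l}-T_{n,l'}|\to\infty$ for $l\neq l'$.

The numbers $L_n=\max|u_n|$ are bounded. Otherwise, along a subsequence, $L_n\to\infty$ and $u_{n,l}/L_n\to u^{(l)}$, with some $u^{(l)}\neq0$. Since $S$ is bounded, (\ref{clusters}) would give $c_{u^{(l)}}(j)=\lim_nc_{u_n}(j-T_{n,l})/L_n=0$ for all $j$, contrary to (\ref{injective}).

So we may assume that $u_{n,l}\to u^{(l)}$. Then $c_{u_n}(j-T_{n,l})\to c_{u^{(l)}}(j)$, and these limits belong to the closed set $S$. By the first part, each $u^{(l)}$ satisfies (\ref{balance}). Choose $K$ such that $|c_{u^{(l)}}(j)|<1/(4r)$ for $|j|>K$ and all $l$. For large $n$ the windows $[-K,K]-T_{n,l}$ are disjoint, and outside them $|c_{u_n}|<1/2$, because $c_{u_{n,l}}\to c_{u^{(l)}}$ uniformly. Also, $\sigma$ is constant near each point of $S$. Hence for large $n$
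\[
\sum_j\sigma(c_{u_n}(j))=\sum_{l=1}^r\sum_j\sigma(c_{u^{(l)}}(j))=0,
\]
a contradiction.
\end{proof}

The noise below has a band-limited density modulated by a trigonometric polynomial. Functions of this kind are the standard counterexamples for reconstruction from higher correlations, see \cite{JK}. Here the frequencies are fitted to the filter by Lemma \ref{le_generic}.

\medskip
\begin{proof}[Proof of Theorem \ref{th_order}]
1) Apply Theorem \ref{th_filter} to $Y(t)=X(-t)$. We get $c(-j)=\lambda c(j+n)$, and comparing the largest moduli gives $\lambda=\pm1$.

2) Take $w$ and $\delta$ from Lemma \ref{le_generic}, with $\delta<(1-\rho)/2$. Let $\theta$ be the convolution square of an even, smooth, nonnegative function that is positive exactly on $(-\delta/2,\delta/2)$, normalized by $\theta(0)=1$. Then $\theta$ is positive on $(-\delta,\delta)$ and zero elsewhere, and it is the characteristic function of a density $\pi_0$ in the Schwartz class. Put $J=\{j\neq0:|w(j)|\geq\delta\}$ and $\varepsilon=1/(2|J|+2)$. The nonnegative function
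\[
\pi_0(z)\Big(1+2\varepsilon\sin z+2\varepsilon\sum_{j\in J}\cos(w(j)z)\Big)
\]
has the Fourier transform
\[
f(x)=\theta(x)+i\varepsilon\big(\theta(x-1)-\theta(x+1)\big)+\varepsilon\sum_{j\in J}\big(\theta(x-w(j))+\theta(x+w(j))\big).
\]
Since $f(0)=1$ and $f'(0)=0$, it is a centred probability density, and all its moments are finite. Let the noise have this density. From the supports of the terms of $f$ we see that
\[
f(x)=i^{\sigma(x)}|f(x)|,\qquad f\neq0\text{ on }S,\qquad f(x)=0\text{ if }\operatorname{dist}(x,S)\geq\delta .
\]

Let $u$ be $k$-sparse. Either some factor in (\ref{chf}) is zero, or (\ref{balance}) holds. In both cases the product is real, so by (\ref{skew}) the series is reversible in $k$th order.

If it were reversible, then $\Phi(y)=\prod_jf(y(j))=\E\exp(i\sum_jy(j)Z(j))$ would be real at every $y=c_u$. As $\Phi$ is continuous on $\ell^2$, it would be real at $w$. However, $\Phi(w)=i\prod_j|f(w(j))|$. This product is positive, because no factor vanishes, $f(x)=1+O(x^2)$ and $w\in\ell^2$.
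\end{proof}

\begin{proof}[Proof of Corollary \ref{co_asym}]
Gaussian series and series with a symmetric filter are reversible. In the remaining case the filter is skew-symmetric, by Theorem \ref{th_order}. Then (\ref{skew}) shows that $X(0)$ is symmetric, and that $X$ is reversible if the noise is symmetric. Finally, a one-sided filter with $|c(n-j)|=|c(j)|$ for all $j$ has finite support.
\end{proof}

For Theorem \ref{th_noise} we write the equality of linear forms as a convolution equation on a half-line. This idea goes back to Linnik, see \cite[Chapter 2]{KLR}, and see \cite{Bel} for the recovery of summands from a single form. Having all pairs of time points at our disposal lets us exclude every nonpolynomial solution. We quote Nyman's theorem in the form that we need.

\begin{lemma}[\cite{Nyman}; see also {\cite[Section 4.7]{Dales}}]\label{le_nyman}
Let $\mathcal F\subset L^1(0,\infty)$. Suppose that the Laplace transforms of the members of $\mathcal F$ have no common zero in $\operatorname{Re}z\geq0$, and that there is no $\eta>0$ such that all members vanish a.e.\ on $(0,\eta)$. Then their right translates span a dense subspace of $L^1(0,\infty)$.
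\end{lemma}

\begin{lemma}\label{le_power}
Let $0\neq c\in\ell^a$. Let either $F(x)=|x|^\zeta(\sgn x)^\epsilon$, where $\operatorname{Re}\zeta\geq a$, $\epsilon\in\{0,1\}$ and $F$ is not a polynomial, or $F(x)=x^m\log|x|$ with an integer $m>a$. Put $F(0)=0$. Then $\sum_jF(c_u(j))\neq0$ for some $2$-sparse $u$.
\end{lemma}

\begin{proof}
In the logarithmic case let $\zeta=m$, and let $\epsilon$ be the parity of $m$. In both cases $F$ is homogeneous of degree $\zeta$ modulo polynomials. So away from the origin its distributional Fourier transform equals $C|\xi|^{-1-\zeta}(\sgn\xi)^\epsilon$. Here $C\neq0$, since $F$ is not a polynomial.

Suppose that the assertion fails. Fix $s$ and put $v_j=(c(j),c(j+s))$. Then $\sum_jF(\langle u,v_j\rangle)=0$ for all $u\in\RR^2$, and the sum of the moduli grows at most polynomially in $u$. Integrate against $\widehat\chi(u)$, where $\chi$ is smooth with compact support in $\RR^2\setminus\{0\}$. By the projection-slice formula,
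\[
\sum_j\int_\RR\chi(\xi v_j)|\xi|^{-1-\zeta}(\sgn\xi)^\epsilon\,d\xi=0 .
\]
The $j$th term is the integral of $\chi$ against a measure on the line $\RR v_j$. Outside a fixed neighbourhood of the origin, its total variation is $O(|v_j|^{\operatorname{Re}\zeta})$. So the sum of these measures is locally finite on $\RR^2\setminus\{0\}$, and it is zero. Restricting it to the line through $(1,x)$, we obtain
\[
\sum_{j:\ c(j+s)=xc(j)\neq0}|c(j)|^\zeta(\sgn c(j))^\epsilon=0,\qquad(s,x)\in G .
\]
With $b$ as in Lemma \ref{le_dense}, this says that the nonzero function $\overline{b(j,x)}(\sgn x)^\epsilon$ is orthogonal to all translates of $b$. That contradicts Lemma \ref{le_dense}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_noise}]
Let $a>1$ be the smaller of the two exponents. Take any $x_1>0$ such that $f$ and $g$ have no zero in $[-x_1,x_1]$, and let $h$ be the continuous logarithm of $g/f$ there, with $h(0)=0$. By (\ref{exponent}), $h(x)=O(|x|^a)$. The function $h_0=\operatorname{Re}h$ is even, and $h_1=\operatorname{Im}h$ is odd.

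Let $\mathcal Y$ be the set of sequences $y=c_u$ with $u$ $2$-sparse and $\max|y|=1$. For $y\in\mathcal Y$, the sum $\sum_jh(xy(j))$ is continuous in $x\in[0,x_1]$, and by (\ref{chf}) it belongs to $2\pi i\ZZ$. Hence it is zero. Fix $\epsilon\in\{0,1\}$ and put
\[
H(s)=e^{as}h_\epsilon(x_1e^{-s}),\qquad
\mu_y=\sum_{j:\,y(j)\neq0}|y(j)|^a(\sgn y(j))^\epsilon\,\delta_{-\log|y(j)|}.
\]
Then $H$ is bounded and continuous on $[0,\infty)$, $\mu_y$ is a finite signed measure there, and
\begin{equation}\label{conv}
\int H(s+r)\,\mu_y(dr)=0,\qquad s\geq0,\ y\in\mathcal Y .
\end{equation}
The Laplace transform of $\mu_y$ is $L_y(z)=\sum_j|y(j)|^{a+z}(\sgn y(j))^\epsilon$.

Let $j_0$ and $j_1$ be the first and the last point at which $|c|$ is maximal. The sequence
\[
y^*(j)=\frac{c(j)}{2c(j_0)}+\frac{c(j+j_1-j_0)}{2c(j_1)}
\]
equals one at $j_0$, and has modulus less than one elsewhere. Thus $y^*\in\mathcal Y$, and $L_{y^*}(z)\to1$ as $z\to+\infty$.

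By Lemma \ref{le_power}, a common zero of the $L_y$ in $\operatorname{Re}z\geq0$ has the form $z_m=m-a$, where $m\geq a$ is an integer of parity $\epsilon$ and $\sum_jy(j)^m=0$ for all $y\in\mathcal Y$. This is impossible for even $m$, and $y^*$ excludes large $m$. So the set $M$ of these $m$ is a finite set of odd integers $m\geq3$, and it is empty if $\epsilon=0$. For each $m\in M$, the logarithmic case of Lemma \ref{le_power} gives a $y\in\mathcal Y$ with
\[
L_y'(z_m)=\sum_jy(j)^m\log|y(j)|\neq0 .
\]
The normalization $\max|y|=1$ does no harm here, because $\sum_jy(j)^m=0$.

We divide out these zeros. If the Laplace transform of $q\in L^1(0,\infty)$ vanishes at $z_m>0$, then its quotient by $z-z_m$ is the transform of the integrable function $s\mapsto-\int_s^\infty e^{z_m(s-r)}q(r)\,dr$. Hence there are $q_y\in L^1(0,\infty)$ with the transforms
\[
\frac{L_y(z)}{z+1}\prod_{m\in M}\frac{z+1}{z-z_m}.
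\]
These have no common zero in $\operatorname{Re}z\geq0$. The transform of $q_{y^*}$ is asymptotic to $1/z$ as $z\to+\infty$, so $q_{y^*}$ does not vanish a.e.\ on any $(0,\eta)$.

On bounded continuous functions define $RH(s)=\int_0^\infty e^{-r}H(s+r)\,dr$, and put
\[
H_1=\prod_{m\in M}\big(I-(z_m+1)R\big)H .
\]
The kernel of the $m$th factor has the transform $(z-z_m)/(z+1)$. Applying $R$ to (\ref{conv}) therefore gives $\int_0^\infty q_y(r)H_1(s+r)\,dr=0$ for all $s\geq0$ and $y\in\mathcal Y$. By Lemma \ref{le_nyman}, $H_1=0$. Thus $H$ is a sum of eigenfunctions of $R$ with the distinct eigenvalues $1/(z_m+1)$. Since $(RH)'=RH-H$, these eigenfunctions are multiples of $e^{-z_ms}$. Consequently $h_0=0$, and $h_1$ is a real linear combination $P$ of the powers $x^m$, $m\in M$. In particular $|f|=|g|$ on every admissible interval $[-x_1,x_1]$. So $g$ has no zero before the first zero of $f$, and the first assertion follows.

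If $P\neq0$, take $m\in M$. Then $\sum_j(c(j)+xc(j+t))^m=0$ for all $x$ and $t$, and the coefficient of $x$ gives $\sum_jc(j)^{m-1}c(j+t)=0$ for all $t$. The sequence $c^{m-1}$ is summable and nonnegative, so its Fourier transform is continuous and nonzero near the origin. Hence $\varphi=0$ a.e.\ near the origin.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co_law}]
Let $Y$ have the same three dimensional distributions as $X$. By Theorem \ref{th_filter} we may take $d=c$, and then Theorem \ref{th_noise} applies with $P=0$. If $f$ has no zeros, then $g=f$. In the other case $g=f$ near zero, so the two noises have the same moments, and again $g=f$. For the last assertion take $Y(t)=X(-t)$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex_pair}]
The sums $X(s)$ and $X(t)$ have some terms in common, and equally many remaining terms, all of them i.i.d. So the pair is exchangeable, which by stationarity is second order reversibility. The filter is neither symmetric nor skew-symmetric, and Theorem \ref{th_order} applies.
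\end{proof}

\begin{proof}[Proof of Example \ref{ex_ma}]
Take $\theta$ and $\pi_0$ as in the proof of Theorem \ref{th_order}, now with $\delta=1$, and put $L=k+1$. The density $\pi_0(z)(1+\sin Lz)$ has the characteristic function
\[
f(x)=\theta(x)+\tfrac i2\theta(x-L)-\tfrac i2\theta(x+L).
\]
Split the support of a $k$-sparse $u$ into maximal runs of consecutive integers. This splits the nonzero values of $c_u$ into groups of at most $L$ numbers, each group having sum zero. If (\ref{chf}) is nonzero, every value is at distance less than one from $0$, $L$ or $-L$. So in each group the values near $L$ and near $-L$ are equally many, and the product is real.

On the other hand, any $k+2$ numbers with sum zero arise from a $u$ supported on $k+1$ consecutive points. Take $L-r,-r,\dots,-r$ with $r=L/(k+2)<1$. The product is then nonzero and purely imaginary.
\end{proof}

\begin{proof}[Proof of Example \ref{ex_gap}]
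Let $\tau$ be Student's density with five degrees of freedom. Let $q_\varepsilon$ be the real Schwartz function with Fourier transform $\exp(-x^2+i\varepsilon x^3)$. We have $\tau(z-r)\leq C(1+|r|)^6\tau(z)$, and $q_\varepsilon\to q_0$ in the Schwartz space as $\varepsilon\to0$. Hence $|(q_\varepsilon-q_0)*\tau|/\tau\to0$ uniformly, while $(q_0*\tau)/\tau$ is bounded away from zero. So for small $\varepsilon$ the function $q_\varepsilon*\tau$ is a centred probability density, with third cumulant $-6\varepsilon$. Let the noise have this density.

Choose a real odd filter whose transfer function is smooth and supported in $(2\pi/3,4\pi/3)$ modulo $2\pi$. Three frequencies from this interval never add up to a multiple of $2\pi$, so $\sum_jc_u(j)^3=0$ for every $u$. By (\ref{chf}), the law of the series does not depend on $\varepsilon$. For $\varepsilon=0$ the noise is symmetric, so by (\ref{skew}) the series is reversible.
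\end{proof}

\end{document}
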